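\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{On the second moment of the determinant of random Hermitian matrices with complex mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the exponential generating function of the second moment of the determinant of a random Hermitian matrix with independent entries, which are i.i.d.\ with finite variance on the diagonal and i.i.d.\ with finite fourth moment above it. The off-diagonal mean may be any complex number. This removes the assumption of a real mean from a theorem of Beck, Lv and Potechin. The general formula is an explicit average of entries of exponentials of $16\times16$ matrices. It is elementary when the centered off-diagonal entry $z$ satisfies $\E z^2=\E z^2\bar z=0$. For every fixed distribution as above with off-diagonal variance $1$ and mean $a+\ii b$, $b\neq0$, we also find the leading asymptotic term, which contains the factor $e^{2|b|\sqrt n}$.
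\end{abstract}

\tableofcontents

\section{Introduction}

The moments of a random determinant are polynomials in the moments of the entries, and finding these polynomials for all matrix sizes is an old problem. When all entries are i.i.d., the fourth moment is due to Nyquist, Rice and Riordan \cite{NRR} in the centered case and to Beck \cite{Beck} in general. The sixth moment was recently completed by Beck, Lv and Potechin \cite{BLP6}. For centered symmetric matrices, the second moment is due to Zhurbenko \cite{Zh}. G\"otze and K\"osters \cite{GK} and K\"osters \cite{Ko} found generating functions for a product of two characteristic polynomials of a centered Wigner matrix.

The closest earlier work is that of Beck, Lv and Potechin \cite{BLP}, who unified these second moment formulas and extended them to Hermitian matrices whose entries have a real mean. They leave the case of a non-real mean open \cite[Remark 13]{BLP}. The difficulty is that a real mean is a perturbation of rank one, while an imaginary mean is a perturbation of rank at least $n-1$.

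Matrices with a non-real mean arise, for example, from randomly oriented graphs with a preferred direction, and their spectra are studied in \cite{KM,Mo}. For the Gaussian unitary ensemble (GUE), a deterministic perturbation can be handled by a duality formula \cite{De}. In this paper, we solve the second moment problem for general entry distributions. We first describe the model and then state the results.

\subsection{Hermitian matrices with complex mean}

Throughout, $\ii=\sqrt{-1}$, $[n]=\{1,\dots,n\}$, and $Z$ is an $n\times n$ Hermitian matrix whose entries on and above the diagonal are independent and centered. The diagonal entries are i.i.d.\ with $\kappa_2=\E Z_{11}^2<\infty$. The entries above the diagonal are i.i.d.\ with $\E|Z_{12}|^4<\infty$. Neither distribution depends on $n$.

\begin{definition}
Let $\lambda_{jk}=\E\big[Z_{12}^j\overline{Z}{}_{12}^k\big]$, and abbreviate
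\[
\lambda=\lambda_{11},\qquad \epsilon=\lambda_{20}-\lambda_{02},\qquad
\theta=\lambda_{12}-\lambda_{21},\qquad
\gamma=\lambda_{22}-2\lambda^2-\lambda_{20}\lambda_{02}.
\]
\end{definition}

\begin{definition}
Let $J$ be the matrix of ones, and let $O$ be the skew-symmetric matrix with ones above the diagonal. For real $a_r,b_r,c_r$, put
\[
h_2(n)=\E\prod_{r=1}^2\det(Z+a_rJ+\ii b_rO+c_rI),\qquad
H_2(t)=\sum_{n\ge0}h_2(n)\frac{t^n}{n!}.
\]
We write $\alpha_r=a_r+\ii b_r$ and $\beta_r=a_r-\ii b_r$. When $(a_r,b_r,c_r)=(a,b,c)$ for both $r$, we write $f_2$ and $F_2$ in place of $h_2$ and $H_2$.
\end{definition}

Thus $f_2(n)=\E[\det(X)^2]$, where $X=Z+aJ+\ii bO+cI$ has mean $a+\ii b$ above the diagonal and mean $a+c$ on it. The main theorem of \cite{BLP} gives $H_2$ when $b_1=b_2=0$. In particular, for $a=b=0$ it shows that $F_2$ equals
\begin{equation}\label{eq:F0}
F_2^0(t)=\frac{A(t)M(t)\,e^{c^2t/(1+\lambda t)}}{(1-\lambda t)^{3/2}(1+\lambda t)^{1/2}},
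\end{equation}
where
\[
A(t)=e^{(\kappa_2-\lambda-\lambda_{02})t+\gamma t^2/2},\qquad
M(t)=\frac{\epsilon}{\lambda_{20}-\lambda_{02}e^{\epsilon t}}.
\]
The function $M$ generates the Eulerian polynomials. For $\epsilon=0$ it means $1/(1-\lambda_{20}t)$.

\subsection{Main results}

The first three theorems are identities of formal power series in $t$. The apparent poles at $b_r=0$ and $\theta=0$ cancel in each coefficient, and at these values the formulas are read as limits.

We begin with a case in which a single integral suffices. It includes Wigner matrices whose real and imaginary parts are independent and have vanishing third central moments.

\begin{theorem}\label{thm:wigner}
Suppose that $\lambda_{21}=0$ and that $\lambda_{20}$ is real. Put $m=\lambda_{20}/(1-\lambda_{20}t)$ and
\[
\Gamma(u)=\Big((a^2-b^2)\cos\frac{2bctu}{1+\lambda t}-2ab\sin\frac{2bctu}{1+\lambda t}\Big)
\exp\Big(\frac{\lambda b^2t^2u^2}{1+\lambda t}-b^2t\Big).
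\]
Then
\[
\frac{F_2(t)}{F_2^0(t)}=\frac{a^2+b^2}{2b^2}\Big(1+\frac{2\lambda b^2t^2}{1-\lambda t}\Big)e^{\frac{b^2t}{1-\lambda t}}
-\frac{\Gamma(1)}{2b^2}
+\frac{mt^2}{2}\int_{-1}^1(1+u)\Gamma(u)e^{-mb^2t^2(1-u^2)}\,du.
\]
In particular, $F_2$ is elementary when $\lambda_{20}=\lambda_{21}=0$.
\end{theorem}

The more general formulas use the following average.

\begin{definition}
Let $q_0,\dots,q_3$ be independent $\mathcal N(0,\frac12)$ variables, and put
\[
Q=\begin{pmatrix}q_0+q_3&q_1-\ii q_2\\ q_1+\ii q_2&q_0-q_3\end{pmatrix},\qquad
D=\diag(c_1,c_2)+\ii\sqrt\lambda\,Q.
\]
Let $Y$ be an indeterminate. The linear functional $\langle\cdot\rangle$ is given by $\langle P(Q)Y^j\rangle=\E[P(Q)]\,M^{(j)}(0)$ for polynomials $P$ in the entries of $Q$. It acts on power series in $t$ coefficientwise, so that $\langle e^{tY}Y^j\rangle=M^{(j)}(t)$.
\end{definition}

\begin{theorem}\label{thm:nothird}
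Suppose that $\lambda_{21}=0$. Put $x_-=b_2D_{11}-b_1D_{22}$, $x_+=b_2D_{11}+b_1D_{22}-\ii\epsilon/2$, and
\[
\mathcal C(x,y)=\cos t\Omega+\ii x\,\frac{\sin t\Omega}{\Omega},\qquad \Omega^2=x^2+4b_1b_2y.
\]
Then
\begin{align*}
H_2(t)=\frac{A(t)}{4b_1b_2}\Big\langle e^{t(\det D+Y)}\Big[\,&e^{b_1b_2t}\big(\beta_1\alpha_2\,\mathcal C(x_-,D_{12}D_{21})+\alpha_1\beta_2\,\mathcal C(-x_-,D_{12}D_{21})\big)\\
-\,&e^{-b_1b_2t}\big(\alpha_1\alpha_2e^{-\epsilon t/2}\mathcal C(x_+,Y)+\beta_1\beta_2e^{\epsilon t/2}\mathcal C(-x_+,Y+\epsilon)\big)\Big]\Big\rangle.
\end{align*}
\end{theorem}

For arbitrary third moments, $\mathcal C$ is replaced by an entry of a larger matrix exponential.

\begin{definition}\label{def:K}
Let $e_S$, $S\subseteq[4]$, be the standard basis of $\C^{16}$. For $j\in[4]$, let $\phi_j^*e_S=(-1)^{|S\cap[j-1]|}e_{S\cup\{j\}}$ if $j\notin S$, and $\phi_j^*e_S=0$ otherwise. Let $\phi_j$ be the transpose of $\phi_j^*$, let $N_j=\phi_j^*\phi_j$, and let $N=\sum_jN_j$. For $r=1,2$, put
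\[
\eta_r=2\ii b_r\phi_r,\quad \bar\eta_r=\phi_r^*,\quad
\zeta_r=\theta\phi_{r+2},\quad \bar\zeta_r=\phi_{r+2}^*,\quad
\Sigma_r=\ii b_r(1-2N_r).
\]
Bars on auxiliary symbols are labels and do not denote conjugation. Define
\begin{align*}
L&=\Sigma_1\Sigma_2+D_{22}\Sigma_1+D_{11}\Sigma_2+D_{12}\bar\eta_1\eta_2+D_{21}\bar\eta_2\eta_1,\\
B&=\sum_{r=1}^2(\zeta_r\bar\eta_r+\eta_r\bar\zeta_r),\qquad E_S=\frac\epsilon2(|S|-N),\\
K_S&=L+B+E_S+\bar\eta_1\bar\eta_2(Y+E_S)+\eta_2\eta_1.
\end{align*}
The weight $w_S$ is a product of four factors. The index $r\in\{1,2\}$ contributes $-\beta_r/(2\ii b_r)$ if it lies in $S$ and $\alpha_r/(2\ii b_r)$ if not. Each of the indices $3,4$ contributes $\lambda_{12}/\theta$ if it lies in $S$ and $-\lambda_{21}/\theta$ if not.
\end{definition}

Our main result needs only the standing assumptions on $Z$.

\begin{theorem}[Hermitian matrices with arbitrary mean]\label{thm:main}
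For all $a_r,b_r,c_r$,
\[
H_2(t)=A(t)\sum_{S\subseteq[4]}w_S\Big\langle e^{t(\det D+Y)}\,\big(e^{tK_S}\big)_{SS}\Big\rangle.
\]
\end{theorem}

We do not reduce this expression to elementary functions in general. It does, however, give the asymptotics for every fixed distribution with $\lambda>0$ and a non-real mean. Dividing $X$ by $\sqrt\lambda$, we may take $\lambda=1$. Then $\lambda_{20}=1$ means that $Z_{12}$ is real, and $\lambda_{20}=-1$ means that it is purely imaginary.

\begin{theorem}[Asymptotics]\label{thm:asym}
Fix the entry distributions with $\lambda=1$, and fix $a,c$ and $b\ne0$. Put
\[
C_n=\frac{n!\,\sqrt n}{\sqrt{8\pi}\,b^2}\exp\Big(2|b|\sqrt n+\frac{\gamma+c^2-b^2}{2}\Big).
\]
As $n\to\infty$,
\[
\frac{f_2(n)}{C_n}=
\begin{cases}
(a^2+b^2)M(1)e^{\kappa_2-1-\lambda_{02}}+O(n^{-1/2})&\text{if }\lambda_{20}\ne\pm1,\\[3pt]
(a^2+b^2)|b|^{-1}e^{\kappa_2-2}\sqrt n+O(n^{1/4})&\text{if }\lambda_{20}=1,\\[3pt]
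\frac12(a^2+b^2)e^{\kappa_2}+\frac{(-1)^n}{2}\mathbf 1_{c=0}\,(b^2-a^2)e^{-\kappa_2}+O(n^{-1/4})&\text{if }\lambda_{20}=-1.
\end{cases}
\]
\end{theorem}

\begin{remark}
For $\lambda=1$ and a real mean, the formula of \cite{BLP} gives only polynomial growth of $f_2(n)/n!$, so the factor $e^{2|b|\sqrt n}$ is specific to non-real means. The third moments do not affect the leading term. In the last case, that term vanishes only when $n$ is odd and $a=c=\kappa_2=0$. Then $X$ is skew-symmetric and $\det X=0$.
\end{remark}

\begin{example}[Biased tournaments]
Let $\mathsf T$ be skew-symmetric, with i.i.d.\ signs of mean $m_1$ above the diagonal, where $0<|m_1|<1$. (For $m_1=0$, see \cite{KMPRS}.) The matrix $X=\ii\mathsf T/\sqrt{1-m_1^2}$ has $b=m_1/\sqrt{1-m_1^2}$ and $\gamma=4b^2-2$. Hence, for even $n\to\infty$,
\[
\E[\det(\mathsf T)^2]\sim(1-m_1^2)^n\,n!\,\sqrt{\frac n{8\pi}}\;e^{2|b|\sqrt n+3b^2/2-1}.
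\]
\end{example}

The proof starts from the Grassmann representation used by Br\'ezin and Hikami \cite{BH} and, for Wigner matrices, by Shcherbina \cite{Sh}. Our commuting auxiliary variables $Q$ and $g$ already appear in \cite[(2.16)]{Sh}. Commuting variables can decouple an interaction between indices $i$ and $j$ when it is symmetric in $i$ and $j$, but here the interaction depends on which index is smaller. We therefore add noncommuting variables and multiply them in the order of the indices. This writes $h_2(n)$ as the $n$th moment of a single operator. That operator has the conservation law of the Jaynes--Cummings model \cite{JC}, which reduces it to matrices of fixed size.

\subsection{Organization}

Section \ref{sec:prelim} collects three standard tools. Theorem \ref{thm:main} is proved in Section \ref{sec:herm}, Theorems \ref{thm:wigner} and \ref{thm:nothird} in Section \ref{sec:special}, and Theorem \ref{thm:asym} in Section \ref{sec:asym}.

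\section{Preliminaries}\label{sec:prelim}

\subsection{Grassmann variables}

Let $\Lambda$ be the exterior algebra on generators $\psi_{ir},\bar\psi_{ir}$, where $i\in[n]$ and $r\in[2]$. Suppressing the index $i$, put
\[
\nu_r=\bar\psi_r\psi_r,\quad \tau=\nu_1\nu_2,\quad
\bar\sigma=\bar\psi_1\bar\psi_2,\quad \sigma=\psi_2\psi_1,\quad
\bar\chi_r=\bar\psi_r\nu_{3-r},\quad \chi_r=\psi_r\nu_{3-r}.
\]
Then $\bar\sigma\sigma=\bar\chi_r\psi_r=\bar\psi_r\chi_r=\tau$. Let $\int$ extract the coefficient of $\tau_1\cdots\tau_n$. The Leibniz formula gives, for any two $n\times n$ matrices,
\begin{equation}\label{eq:berezin}
\det X^{(1)}\det X^{(2)}=\int\exp\Big(\sum_{r,i,j}X^{(r)}_{ij}\bar\psi_{ir}\psi_{jr}\Big).
\end{equation}

\subsection{Walks}

Let $K$ be a finite matrix. Iterating Duhamel's formula around its diagonal part gives the Dyson series
\begin{equation}\label{eq:dyson}
(e^{tK})_{SS}=\sum_{k\ge0}t^k\sum_{S_0,\dots,S_k}\ \prod_{i=1}^kK_{S_iS_{i-1}}
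\int_{0<s_1<\dots<s_k<1}\exp\Big(t\sum_{i=0}^k(s_{i+1}-s_i)K_{S_iS_i}\Big)\,ds.
\end{equation}
Here $S_0=S_k=S$, $S_i\ne S_{i-1}$, $s_0=0$ and $s_{k+1}=1$. Each term is a closed walk which steps at the times $s_i$. For $k=2j\ge2$, Dirichlet's integral shows that the total time $\ell$ spent in $S_0,S_2,\dots,S_{2j}$ has density
\begin{equation}\label{eq:beta}
\frac{\ell^j(1-\ell)^{j-1}}{j!\,(j-1)!},\qquad 0<\ell<1,
\end{equation}
under the measure $ds$.

\subsection{A Gaussian integral}

The eigenvalues of $Q$ are $q_0\pm q$, where $q^2=q_1^2+q_2^2+q_3^2$. We give $q$ an independent fair sign, so that it has density $\frac2{\sqrt\pi}q^2e^{-q^2}$ on $\mathbb R$. If $c_1=c_2=c$, then $\det D=d^2+\lambda q^2$ with $d=c+\ii\sqrt\lambda q_0$. Completing the squares in $q_0$ and $q$ gives, for $|\lambda t|<1$,
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi(u,v)&:=\E\exp\big(t\det D+2\ii btud+2btv\sqrt\lambda\,q\big)\\
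&\phantom{:}=\frac{1+\frac{2\lambda b^2t^2v^2}{1-\lambda t}}{(1-\lambda t)^{3/2}(1+\lambda t)^{1/2}}
\exp\Big(\frac{c^2t+2\ii bctu+\lambda b^2t^2u^2}{1+\lambda t}+\frac{\lambda b^2t^2v^2}{1-\lambda t}\Big).
\end{split}
\end{equation}
In this notation, $F_2^0(t)=A(t)M(t)\Phi(0,0)$.

\section{Hermitian matrices}\label{sec:herm}

In this section, we prove Theorem \ref{thm:main}. Formula \eqref{eq:avg} below exhibits $h_2(n)$ as a polynomial in $\kappa_2$, the $\lambda_{jk}$ and $a_r,b_r,c_r$. The rest of the proof is valid when these are independent complex variables. We may therefore assume that $b_1b_2\theta\ne0$, and the remaining cases follow by continuity.

\subsection{Ordered fields}

The matrices of Definition \ref{def:K} satisfy $\phi_j\phi_k^*+\phi_k^*\phi_j=\delta_{jk}$. The $\phi_j$ anticommute with each other, and so do the $\phi_j^*$. Let $\mathcal W$ be the algebra generated by $p,\bar p$ subject to $p\bar p-\bar pp=\epsilon$. The monomials $\bar p^jp^k$ form a basis of it. Put
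\[
\mathcal A=\C^{16\times16}\otimes\mathcal W\otimes\C[q_0,\dots,q_3]\otimes\C[g].
\]
Let $\omega:\mathcal A\to\C$ be the product of four linear functionals. On matrices it is $K\mapsto\sum_Sw_SK_{SS}$, on $\C[q_0,\dots,q_3]$ it is the expectation, and on the other two factors it is given by
\[
\omega(\bar p^jp^k)=\delta_{jk}\,j!\,\lambda_{02}^j,\qquad \omega(e^{sg})=e^{\gamma s^2/2}.
\]
For each index in $[4]$, the two possible factors of $w_S$ sum to $1$. It follows that
\begin{equation}\label{eq:two}
\begin{gathered}
\omega(\eta_r\bar\eta_r)=\alpha_r,\quad \omega(\bar\eta_r\eta_r)=-\beta_r,\quad
\omega(\zeta_r\bar\zeta_r)=-\lambda_{21},\quad \omega(\bar\zeta_r\zeta_r)=\lambda_{12},\\
\omega(p\bar p)=\lambda_{20},\quad \omega(\bar pp)=\lambda_{02},\quad
\omega(Q_{rs}Q_{sr})=1,\quad \omega(g^2)=\gamma,
\end{gathered}
\end{equation}
and that $\omega$ vanishes on all other products of two of these generators. Also, $\bar p^jp^j=\prod_{i=0}^{j-1}(\bar pp-i\epsilon)$, so the binomial series gives
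\begin{equation}\label{eq:euler}
\omega(e^{s\bar pp})=\sum_{j\ge0}\frac1{j!}\Big(\frac{e^{\epsilon s}-1}{\epsilon}\Big)^j\omega(\bar p^jp^j)=M(s).
\end{equation}

We combine $\Lambda$ with $\mathcal A$ by letting the generators of $\Lambda$ anticommute with the $\phi_j,\phi_j^*$ and commute with the other generators of $\mathcal A$. We extend $\omega$ to be $\Lambda$-linear. A \emph{field} is a linear combination of the $\phi_j,\phi_j^*$ with odd coefficients in $\Lambda$ and of $p,\bar p,q_0,\dots,q_3,g$ with even nilpotent coefficients in $\Lambda$. The next lemma is a form of Wick's theorem.

\begin{lemma}\label{lem:wick}
For any fields $\Xi_1,\dots,\Xi_n$,
\[
\omega(e^{\Xi_1}\cdots e^{\Xi_n})=\exp\Big(\frac12\sum_i\omega(\Xi_i^2)+\sum_{i<j}\omega(\Xi_i\Xi_j)\Big).
\]
\end{lemma}

\begin{proof}
First let $n=1$. Split the field into one part for each pair $\phi_j,\phi_j^*$, one for $p,\bar p$, and one for $q_0,\dots,q_3,g$. The parts commute and $\omega$ factors over them, so we may treat them separately. For the last part, the claim is the formula for a Gaussian moment generating function.

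If $\Xi=\xi\phi_j+\phi_j^*\xi'$, then $\Xi^2=\xi\xi'(\phi_j\phi_j^*-\phi_j^*\phi_j)$, $\Xi^3=0$ and $(\xi\xi')^2=0$. So both sides equal $1+\omega(\Xi^2)/2$.

If $\Xi=\xi p+\xi'\bar p$, then $e^\Xi=e^{\xi'\bar p}e^{\xi p}e^{\epsilon\xi\xi'/2}$. So $\omega(e^\Xi)=e^{(\lambda_{02}+\epsilon/2)\xi\xi'}=e^{\omega(\Xi^2)/2}$.

For general $n$, each commutator $[\Xi_i,\Xi_j]$ is an even element of $\Lambda$ and hence central. Therefore
\[
e^{\Xi_1}\cdots e^{\Xi_n}=\exp\Big(\sum_i\Xi_i\Big)\exp\Big(\frac12\sum_{i<j}[\Xi_i,\Xi_j]\Big).
\]
Apply the case $n=1$ to $\sum_i\Xi_i$, and use $[\Xi_i,\Xi_j]=\omega(\Xi_i\Xi_j)-\omega(\Xi_j\Xi_i)$.
\end{proof}

\subsection{Second moment}

\begin{proposition}\label{prop:T}
For all $n\ge0$, we have $h_2(n)=\omega(T^n)$, where
\[
T=\kappa_2-\lambda-\lambda_{02}+g+\det D+\bar pp+L+B+p\,\bar\eta_1\bar\eta_2+\bar p\,\eta_2\eta_1.
\]
\end{proposition}

\begin{proof}
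We average \eqref{eq:berezin}, decouple the indices, and integrate over each index separately.

\paragraph{Averaging over $Z$}
Fix $i<j$, and put $x=\sum_r\bar\psi_{ir}\psi_{jr}$ and $y=\sum_r\bar\psi_{jr}\psi_{ir}$. Then $x^3=y^3=0$ and
\begin{equation}\label{eq:xy}
\frac{x^2}2=\bar\sigma_i\sigma_j,\qquad
xy=-\sum_{r,s}\bar\psi_{ir}\psi_{is}\bar\psi_{js}\psi_{jr},\qquad
\frac{x^2y}2=-\sum_r\bar\chi_{ir}\chi_{jr},\qquad
\frac{x^2y^2}4=\tau_i\tau_j.
\end{equation}
Exchanging $i$ and $j$ gives $y^2/2$ and $xy^2/2$. The entry $Z_{ij}$ contributes the factor
\[
\E\, e^{Z_{ij}x+\overline Z_{ij}y}=\sum_{0\le k,l\le2}\lambda_{kl}\frac{x^ky^l}{k!\,l!}.
\]
Since $\lambda_{10}=\lambda_{01}=0$, its logarithm is obtained by dropping the constant term and replacing $\lambda_{22}$ by $\gamma$. A diagonal entry contributes $\E\, e^{Z_{ii}(\nu_{i1}+\nu_{i2})}=e^{\kappa_2\tau_i}$. Hence
\begin{equation}\label{eq:avg}
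h_2(n)=\int\prod_i\exp\Big(\kappa_2\tau_i+\sum_r(a_r+c_r)\nu_{ir}\Big)\prod_{i<j}e^{\Theta_{ij}},
\end{equation}
where
\[
\Theta_{ij}=\sum_r(\alpha_r\bar\psi_{ir}\psi_{jr}+\beta_r\bar\psi_{jr}\psi_{ir})
+\lambda_{20}\frac{x^2}2+\lambda xy+\lambda_{02}\frac{y^2}2
+\lambda_{21}\frac{x^2y}2+\lambda_{12}\frac{xy^2}2+\gamma\frac{x^2y^2}4.
\]

\paragraph{Decoupling}
Take the fields
\[
\Xi_i=\sum_r(\bar\psi_{ir}\eta_r+\bar\eta_r\psi_{ir})
+\ii\sqrt\lambda\sum_{r,s}Q_{rs}\bar\psi_{ir}\psi_{is}
+\bar\sigma_ip+\bar p\sigma_i
+\sum_r(\bar\chi_{ir}\zeta_r+\bar\zeta_r\chi_{ir})+g\tau_i.
\]
For odd coefficients we have
\[
\omega\big((\bar\xi\eta_r+\bar\eta_r\xi)(\bar\xi'\eta_r+\bar\eta_r\xi')\big)
=\omega(\eta_r\bar\eta_r)\,\bar\xi\xi'-\omega(\bar\eta_r\eta_r)\,\bar\xi'\xi,
\]
and likewise for $\zeta_r$. So \eqref{eq:two} and \eqref{eq:xy} give $\omega(\Xi_i\Xi_j)=\Theta_{ij}$ for $i<j$. Using $\sum_{r,s}\bar\psi_r\psi_s\bar\psi_s\psi_r=-2\tau$, we also find
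\[
\frac12\omega(\Xi_i^2)=\sum_ra_r\nu_{ir}+\Big(\lambda+\frac{\lambda_{20}+\lambda_{02}}2\Big)\tau_i.
\]
Put $\kappa'=\kappa_2-\lambda-(\lambda_{20}+\lambda_{02})/2$. By Lemma \ref{lem:wick},
\[
h_2(n)=\omega\Big(\int\prod_{i=1}^n\exp\Big(\Xi_i+\sum_rc_r\nu_{ir}+\kappa'\tau_i\Big)\Big),
\]
with the factors in increasing order of $i$. The $i$th factor involves only Grassmann variables with index $i$, and $\tau_i$ is central. Thus $h_2(n)=\omega(T^n)$, where $T$ is the coefficient of $\tau$ in one factor.

\paragraph{One index}
That factor is the product of the commuting elements
\begin{gather*}
1+\bar\psi_r\eta_r+\bar\eta_r\psi_r+\nu_r\Sigma_r\quad(r=1,2),\qquad
1+\sum_{r,s}D_{rs}\bar\psi_r\psi_s+\tau\det D,\\
1+\bar\sigma p+\bar p\sigma+\tau\Big(\bar pp+\frac\epsilon2\Big),\qquad
1+\sum_r(\bar\chi_r\zeta_r+\bar\zeta_r\chi_r),\qquad 1+(g+\kappa')\tau.
\end{gather*}
We list the ways to form $\tau$.
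\begin{itemize}
\item The elements in the first line alone give $\det D+L$. The sign of the off-diagonal terms comes from $(\bar\psi_1\psi_2)(\bar\psi_2\eta_2)(\bar\eta_1\psi_1)=\bar\eta_1\eta_2\tau$.
\item The term $\bar\sigma p$ can only be completed by $(\bar\eta_1\psi_1)(\bar\eta_2\psi_2)=\bar\eta_1\bar\eta_2\sigma$, and $\bar p\sigma$ only by $(\bar\psi_1\eta_1)(\bar\psi_2\eta_2)=\eta_2\eta_1\bar\sigma$. These give $p\bar\eta_1\bar\eta_2+\bar p\eta_2\eta_1$.
\item The term $\bar\chi_r\zeta_r$ can only be completed by $\bar\eta_r\psi_r$, and $\bar\zeta_r\chi_r$ only by $\bar\psi_r\eta_r$. These give $B$.
\item The remaining multiples of $\tau$ give $\bar pp+\epsilon/2+g+\kappa'$.
\end{itemize}
Since $\kappa'+\epsilon/2=\kappa_2-\lambda-\lambda_{02}$, the sum is the stated operator.
\end{proof}

\subsection{Full generating function}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The matrices $L$ and $B$ commute with $N$. The term $p\bar\eta_1\bar\eta_2$ raises $N$ by two, and $\bar p\eta_2\eta_1$ lowers it by two. Hence every word in the diagonal entry $(T^n)_{SS}$ contains as many letters $p$ as $\bar p$, and this entry is a polynomial in $\bar pp$. By \eqref{eq:euler}, $\omega$ treats powers of $\bar pp$ as $\langle\cdot\rangle$ treats powers of $Y$.

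To identify the polynomial, let $\mathcal W$ act on the free $\C[Y]$-module with basis $(v_k)_{k\in\mathbb Z}$ by
\[
\bar pv_k=v_{k+1},\qquad pv_k=(Y+k\epsilon)v_{k-1}.
\]
This respects $p\bar p-\bar pp=\epsilon$, and $\bar pp\,v_0=Yv_0$. Fix $S$. The vectors $e_{S'}\otimes v_{(|S|-|S'|)/2}$ with $|S'|\equiv|S|\pmod2$ span a $T$-invariant submodule. In this basis, $\bar pp$ acts as $Y+E_S$, $p\bar\eta_1\bar\eta_2$ acts as $\bar\eta_1\bar\eta_2(Y+E_S)$, and $\bar p\eta_2\eta_1$ acts as $\eta_2\eta_1$. So, after replacing $\bar pp$ by $Y$,
\[
(T^n)_{SS}=\big((\kappa_2-\lambda-\lambda_{02}+g+\det D+Y+K_S)^n\big)_{SS}.
\]
Multiply by $w_St^n/n!$, sum over $S$ and $n$, and use $\omega(e^{tg})=e^{\gamma t^2/2}$.
\end{proof}

\section{Vanishing third moments}\label{sec:special}

\subsection{Complex $\lambda_{20}$}

\begin{proof}[Proof of Theorem \ref{thm:nothird}]
When $\lambda_{21}=\lambda_{12}=0$, we can omit $\zeta_r,\bar\zeta_r$ from the fields $\Xi_i$. The proof in Section \ref{sec:herm} then gives Theorem \ref{thm:main} with $S\subseteq[2]$ and $B=0$, and with only the first two factors of $w_S$.

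Now $K_S$ preserves the span of $e_{\{1\}},e_{\{2\}}$ and the span of $e_\emptyset,e_{\{1,2\}}$. On the block containing $e_S$, it is a scalar plus a traceless matrix $K'$. Write $K'_{SS}=\ii x$, and write the product of the off-diagonal entries of $K'$ as $-4b_1b_2y$. Then $(K')^2=-(x^2+4b_1b_2y)$, so $(e^{tK'})_{SS}=\mathcal C(x,y)$. Definition \ref{def:K} gives the following values.
\[
\begin{array}{c|c|c|c|c}
S&4b_1b_2w_S&\text{scalar}&x&y\\\hline
\{1\}&\beta_1\alpha_2&b_1b_2&x_-&D_{12}D_{21}\\
\{2\}&\alpha_1\beta_2&b_1b_2&-x_-&D_{12}D_{21}\\
\emptyset&-\alpha_1\alpha_2&-b_1b_2-\epsilon/2&x_+&Y\\
\{1,2\}&-\beta_1\beta_2&-b_1b_2+\epsilon/2&-x_+&Y+\epsilon
\end{array}
\]
The four rows give the four terms of the theorem.
\end{proof}

\subsection{Real $\lambda_{20}$}

\begin{proof}[Proof of Theorem \ref{thm:wigner}]
Apply Theorem \ref{thm:nothird} with equal parameters and $\epsilon=0$. In the first two terms, $\Omega^2=-4\lambda b^2q^2$, and they combine to $2(a^2+b^2)\cosh(2bt\sqrt\lambda q)$. Their contribution to $F_2/F_2^0$ is therefore
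\[
\frac{a^2+b^2}{2b^2}\,e^{b^2t}\,\frac{\Phi(0,1)}{\Phi(0,0)},
\]
which by \eqref{eq:Phi} is the first term of the theorem.

In the other two terms, $x_+=2bd$. By \eqref{eq:dyson} and \eqref{eq:beta},
\[
\mathcal C(x,Y)=e^{\ii tx}+\sum_{j\ge1}(-4b^2t^2Y)^j\int_0^1\frac{\ell^j(1-\ell)^{j-1}}{j!\,(j-1)!}\,e^{\ii tx(2\ell-1)}\,d\ell.
\]
We have $M^{(j)}(t)=j!\,m^jM(t)$. Summing over $j$ and putting $u=2\ell-1$, we obtain for fixed $x$
\[
\frac{\langle e^{tY}\mathcal C(x,Y)\rangle}{M(t)}
=e^{\ii tx}-mb^2t^2\int_{-1}^1(1+u)\,e^{\ii txu-mb^2t^2(1-u^2)}\,du.
\]
Finally, \eqref{eq:Phi} gives
\[
e^{-b^2t}\,\frac{(a+\ii b)^2\Phi(u,0)+(a-\ii b)^2\Phi(-u,0)}{\Phi(0,0)}=2\Gamma(u).
\]
Combining the last two displays with the prefactor $-1/(4b^2)$ gives the remaining terms.
\end{proof}

\section{Asymptotics}\label{sec:asym}

In this section, $\lambda=1$ and $b_1=b_2=b\ne0$. The notation $\lesssim$ hides constants which may depend on the fixed parameters but not on $t$ or $n$.

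We prove the estimates on generating functions for $\theta\ne0$. They hold uniformly when $\lambda_{12}$, regarded as a free variable, runs over the circle $|\lambda_{12}-\lambda_{21}|=1$, and their main terms do not involve $\lambda_{12}$. Every coefficient of $H_2$ is a polynomial in $\lambda_{12}$, so averaging over this circle gives the same estimates for $\theta=0$.

\subsection{Diagonalizing $D$}\label{sec:diag}

For $G\in SU(2)$, let $\widehat G$ be the action of $G\oplus G$ on $\C^{16}=\bigwedge\C^4$. It commutes with $N_1+N_2$, $N_3+N_4$, $B$, $\bar\eta_1\bar\eta_2$ and $\eta_2\eta_1$. Since
\[
L=-b^2(-1)^{N_1+N_2}+\ii b(1-2N_1-2N_2)\tr D+2\ii b\sum_{r,s\le2}D_{rs}\phi_r^*\phi_s,
\]
we have $\widehat GK_S(D)\widehat G^{-1}=K_S(GDG^{-1})$.

In the formula for $F_2$, both $w_S$ and $K_S$ depend on $S$ only through $|S\cap\{1,2\}|$ and $|S\cap\{3,4\}|$. The sum over $S$ is thus a combination of traces $\tr(\Pi e^{tK_S})$, where the projections $\Pi$ commute with $\widehat G$. So we may replace $D$ by $\diag(d-\ii q,d+\ii q)$. Then $L$ becomes the diagonal matrix
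\[
L=-b^2(-1)^{N_1+N_2}+2\ii bd\,U+2bq\,V,\qquad U=1-N_1-N_2,\quad V=N_1-N_2.
\]
Call a state $S$ \emph{split} if it contains exactly one of $1,2$, and \emph{paired} otherwise. We have $(U,V)=(0,\pm1)$ at split states and $(U,V)=(\pm1,0)$ at paired states.

\subsection{Bounding the walks}

We first choose $R=R(t)\ge\frac12$, for $|t|<1$, such that
\begin{equation}\label{eq:R}
\Big|\Big\langle e^{tY}\prod_{i=1}^j(Y+z_i)\Big\rangle\Big|\le j!\,R^{j+1}
\qquad\text{for all }j\ge0\text{ and }|z_i|\le2|\epsilon|.
\end{equation}
If $\lambda_{20}=\pm1$, then $\epsilon=0$ and we take $R=1/|1\mp t|$.

Otherwise, $M$ has no pole in the closed unit disc. This is clear for real $\lambda_{20}$. For non-real $\lambda_{20}=\rho e^{\ii\varphi}$, we have $\rho\le1$ and the poles are $(\varphi+k\pi)/(\rho\sin\varphi)$ with $k\in\mathbb Z$, all of modulus greater than $1$. Cauchy's estimates give $|M^{(j)}(t)|\le j!R_0^{j+1}$ for a constant $R_0\ge1$. So \eqref{eq:R} holds with the constant $R=R_0+2|\epsilon|$.

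\begin{proposition}\label{prop:walk}
The series $F_2$ converges for $|t|<1$. Put
\begin{align*}
F_2^*(t)&=F_2^0(t)\,\frac{a^2+b^2}{2b^2}\Big(1+\frac{2b^2t^2}{1-t}\Big)e^{b^2t/(1-t)},\\
\Psi(\ell)&=R^{3/2}e^{b^2\ell^2R}\sup\big\{|\Phi(u,v)|:u,v\in\mathbb R,\ |u|\le\ell,\ |v|\le1-\ell\big\}.
\end{align*}
Then $|F_2^*|\lesssim\Psi(0)$ and $|F_2-F_2^*|\lesssim\Psi(1)+\int_0^1\Psi(\ell)\,d\ell$.
\end{proposition}

\begin{proof}
Expand $(e^{tK_S})_{SS}$ by \eqref{eq:dyson}. There are two kinds of steps.
\begin{itemize}
\item A \emph{switch} comes from $B$ and exchanges $r$ with $r+2$ for some $r\in[2]$. It moves between a split and a paired state, and its weight is bounded.
\item A \emph{pair step} adds or removes $\{1,2\}$. Each paired state has one such step and a split state has none. Adding has weight $Y+z$ with $|z|\le2|\epsilon|$, and removing has weight $-4b^2$.
\end{itemize}
A closed walk has an even number of switches, and as many additions as removals.

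Consider a walk which spends time $\ell$ in paired states, and let $u$ and $v$ be the time averages of $U$ and $V$ along it. Then $|u|\le\ell$ and $|v|\le1-\ell$. The expectation over $q_0$ and $q$ gives $\Phi(u,v)$, and the other diagonal terms give a bounded factor.

The split states have total weight $(a^2+b^2)/(2b^2)$. So the constant walks at split states contribute exactly $F_2^*$, and $|F_2^*|\lesssim\Psi(0)$.

For the other walks, fix the starting state, the times of the switches, and the index $r$ of each switch. This determines $\ell$. The walk is then determined by the times of its $2j$ pair steps, which range over a set of volume at most $\ell^{2j}/(2j)!$. By \eqref{eq:R}, the pair steps contribute in total at most
\[
\sum_{j\ge0}\frac{(4b^2\ell^2)^j\,j!\,R^{j+1}}{(2j)!}
\le R\big(1+2|b|\ell\sqrt R\big)e^{b^2\ell^2R}\lesssim R^{3/2}e^{b^2\ell^2R}.
\]
Here we used $\binom{2j}j\ge4^j/(2\sqrt j)$ for $j\ge1$, and $\sum_j\sqrt j\,x^j/j!\le\sqrt x\,e^x$ for $x\ge0$.

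Walks with no switch which start at a paired state have $\ell=1$ and contribute $O(\Psi(1))$. For walks with $2k\ge2$ switches, \eqref{eq:beta} shows that the density of $\ell$ is at most $1/(k!(k-1)!)$. The choices and weights of the switches grow at most exponentially in $k$, so these walks contribute $O(\int_0^1\Psi)$.

These bounds are locally uniform in $|t|<1$. Hence the sum over walks is analytic there, and its Taylor series is $F_2$.
\end{proof}

\subsection{Extracting coefficients}

We now prove Theorem \ref{thm:asym}. Let $\mathcal L_\mu(t)=(1-t)^{-\mu-1}e^{b^2t/(1-t)}$. Its coefficients are the Laguerre polynomials $L_n^{(\mu)}(-b^2)$, and Perron's formula \cite[Theorem 8.22.3]{Sz} states that, for fixed real $\mu$ and $b\ne0$,
\begin{equation}\label{eq:perron}
[t^n]\mathcal L_\mu(t)=\frac{e^{-b^2/2}\,n^{\mu/2-1/4}\,e^{2|b|\sqrt n}}{2\sqrt\pi\,|b|^{\mu+1/2}}\big(1+O(n^{-1/2})\big).
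\end{equation}

We apply Cauchy's formula on the circle $t=(1-\delta)e^{\ii\varphi}$, where $\delta=|b|/\sqrt n\le\frac12$. On it, $|t|^{-n}e^{b^2/\delta}\lesssim e^{2|b|\sqrt n}$. Put $y=1/|1-t|$. Since $y^{-2}=\delta^2+4(1-\delta)\sin^2(\varphi/2)$, we have $y\le\delta^{-1}(1-c_0\min(1,\varphi^2/\delta^2))$ for $|\varphi|\le\pi$ and an absolute constant $c_0>0$. Therefore, for fixed $s\ge0$,
\begin{equation}\label{eq:peak}
\int_{-\pi/2}^{\pi/2}y^se^{b^2y}\,d\varphi\lesssim\delta^{3/2-s}e^{b^2/\delta}.
\end{equation}
Moreover, $1/(1\pm t)$ lies on the circle with center $1/(1-|t|^2)$ and radius $|t|/(1-|t|^2)$. So for every $z\in\C$,
\begin{equation}\label{eq:circle}
\re\frac{z^2}{1\pm t}\le\frac{\re(z^2)+|z|^2}{1-|t|^2}\le(\re z)^2\Big(\frac1\delta+1\Big).
\end{equation}

\paragraph{The right half circle}
For $\re t\ge0$, \eqref{eq:Phi} gives $|\Phi(u,v)|\lesssim y^{3/2}(1+v^2y)e^{b^2v^2y}$.

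If $\lambda_{20}\ne1$, then $R$ is bounded here. Thus $\Psi(1)\lesssim y^{3/2}$ and $\Psi(\ell)\lesssim y^{5/2}e^{b^2(1-\ell)y}$. Also, $F_2^*/\mathcal L_{3/2}$ is analytic near the closed right half disc. Replacing it by its value at $t=1$ and using Proposition \ref{prop:walk}, we get
\begin{equation}\label{eq:right}
F_2(t)=\frac{a^2+b^2}{\sqrt2}A(1)M(1)e^{c^2/2}\,\mathcal L_{3/2}(t)+O\big(y^{3/2}e^{b^2y}\big).
\end{equation}

If $\lambda_{20}=1$, then $R=y$ and $M(t)=1/(1-t)$. Now $\Psi(1)\lesssim y^3e^{b^2y}$. Since $\ell^2+(1-\ell)^2\le\max(\ell,1-\ell)$, we also have $\Psi(\ell)\lesssim y^4e^{b^2y\max(\ell,1-\ell)}$. In the same way, we get
\begin{equation}\label{eq:right1}
F_2(t)=\frac{a^2+b^2}{\sqrt2}A(1)e^{c^2/2}\,\mathcal L_{5/2}(t)+O\big(y^3e^{b^2y}\big).
\end{equation}
By \eqref{eq:peak}, the errors in \eqref{eq:right} and \eqref{eq:right1} contribute $O(e^{2|b|\sqrt n})$ and $O(n^{3/4}e^{2|b|\sqrt n})$ to $f_2(n)/n!$, respectively.

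\paragraph{The left half circle when $\lambda_{20}\ne-1$}
For $\re t\le0$, both $R$ and $\mathcal L_\mu$ are bounded. The exponent in \eqref{eq:Phi} equals $(bu-\ii c)^2/(1+t)+O(1)$. By \eqref{eq:circle} and Proposition \ref{prop:walk},
\[
|F_2(t)|\lesssim|1+t|^{-1/2}e^{b^2/\delta}.
\]
The integral of $|1+t|^{-1/2}$ is bounded, so this half contributes an error $O(e^{2|b|\sqrt n})$. Together with \eqref{eq:perron}, this proves the first two cases of Theorem \ref{thm:asym}.

\paragraph{The left half circle when $\lambda_{20}=-1$}
Here the off-diagonal part of $Z$ is skew-symmetric. Passing from $X$ to $-X^\top$ changes the signs of $a$, $c$ and the diagonal of $Z$, and nothing else. Since $\det(-X^\top)=(-1)^n\det X$, formula \eqref{eq:avg} shows that $F_2(-t)=\widetilde H(t)$. Here $\widetilde H$ is $H_2$ with
\[
(a_1,a_2)=(a,-a),\qquad b_1=b_2=b,\qquad (c_1,c_2)=(c,-c),
\]
and with $\kappa_2$ replaced by $-\kappa_2$. We must estimate $\widetilde H(t)$ for $\re t\ge0$, where $R$ is bounded.

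As $\epsilon=0$, all the $K_S$ equal one matrix $K$. The sum over $S$ is $\tr(We^{tK})$, where $W=\diag(w_S)$. We can write $W=W_0+W_1V$, where $W_0$ and $W_1$ are functions of $N_1+N_2$ and $N_3+N_4$.

For a polynomial $P$, we have $\E P(q_3-\ii c)=\E[P(q_3)e^{c^2-2\ii cq_3}]$. So we may replace $D$ by $\ii Q$ if we insert the factor $e^{c^2-2\ii cq_3}$. Write $Q=G\diag(q_0-q,q_0+q)G^{-1}$, with $G$ Haar distributed on $SU(2)$ and independent of $q_0,q$. Then $q_3=-qx$, where $x=|G_{11}|^2-|G_{12}|^2$ is uniform on $[-1,1]$. Given $x$, the mean of $\widehat G^{-1}V\widehat G$ is $xV$. We can therefore diagonalize $D$ as in Section \ref{sec:diag}, with $d=\ii q_0$, provided that we replace $W$ by the diagonal matrix
\begin{equation}\label{eq:W}
\frac{e^{c^2}}2\int_{-1}^1e^{2\ii cqx}(W_0+xW_1V)\,dx.
\end{equation}

If $c=0$, this matrix is $W_0$, which gives the split states total weight $(b^2-a^2)/(2b^2)$. The proof of \eqref{eq:right} then applies to $\widetilde H$ with $a^2$ and $\kappa_2$ replaced by $-a^2$ and $-\kappa_2$. So $F_2$ has a second main term, a multiple of $\mathcal L_{3/2}(-t)$, and each main term is bounded on the opposite half circle. Since $M(1)=\frac12$ and $A(1)=e^{\kappa_2+\gamma/2}$, formula \eqref{eq:perron} gives both terms in the third case of the theorem.

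If $c\ne0$, evaluating the integral shows that $q^2$ times \eqref{eq:W} is a linear combination of $e^{\pm2\ii cq}$ and $qe^{\pm2\ii cq}$ with constant diagonal coefficients. In the proof of Proposition \ref{prop:walk}, $\Phi(u,v)$ is thus replaced by a combination, with bounded coefficients, of the integrals
\[
\int_{\mathbb R}q^j\,e^{-(1-t)q^2+2(btv\pm\ii c)q}\,dq,\qquad j=0,1.
\]
Each has modulus $\lesssim y^{3/2}\big|e^{(bv\pm\ii c)^2/(1-t)}\big|\lesssim y^{3/2}e^{b^2/\delta}$, by \eqref{eq:circle}. Summing over all walks as before gives $|\widetilde H(t)|\lesssim y^{3/2}e^{b^2/\delta}$. As $\int y^{3/2}d\varphi\lesssim\delta^{-1/2}$, the left half circle contributes $O(n^{1/4}e^{2|b|\sqrt n})$ to $f_2(n)/n!$. Together with \eqref{eq:right} and \eqref{eq:perron}, this completes the proof of Theorem \ref{thm:asym}. \qed

\begin{thebibliography}{99}
\bibitem{Beck} D. Beck, On the fourth moment of a random determinant, arXiv:2207.09311.
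\bibitem{BLP} D. Beck, Z. Lv and A. Potechin, On the second moment of the determinant of random symmetric, Wigner, and Hermitian matrices, arXiv:2409.14620.
\bibitem{BLP6} D. Beck, Z. Lv and A. Potechin, The sixth moment of random determinants for arbitrarily distributed random entries, arXiv:2607.26857.
\bibitem{BH} E. Br\'ezin and S. Hikami, Characteristic polynomials of real symmetric random matrices, \emph{Comm. Math. Phys.} 223 (2001).
\bibitem{De} P. Desrosiers, Duality in random matrix ensembles for all $\beta$, \emph{Nuclear Phys. B} 817 (2009).
\bibitem{GK} F. G\"otze and H. K\"osters, On the second-order correlation function of the characteristic polynomial of a Hermitian Wigner matrix, \emph{Comm. Math. Phys.} 285 (2009).
\bibitem{JC} E. T. Jaynes and F. W. Cummings, Comparison of quantum and semiclassical radiation theories with application to the beam maser, \emph{Proc. IEEE} 51 (1963).
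\bibitem{KM} A. Katsevich and P. Meshcheriakov, The eigenvalue spectrum of a large real antisymmetric random matrix with non-zero mean, arXiv:2309.01833.
\bibitem{KMPRS} S. Klanderman, M. Montee, A. Piotrowski, A. Rice and B. Shader, Determinants of Seidel tournament matrices, arXiv:2406.09697.
\bibitem{Ko} H. K\"osters, On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix, \emph{Electron. Commun. Probab.} 13 (2008).
\bibitem{Mo} B. Mohar, Spectral distribution for biased orientations of random graphs, arXiv:2611.10862.
\bibitem{NRR} H. Nyquist, S. O. Rice and J. Riordan, The distribution of random determinants, \emph{Quart. Appl. Math.} 12 (1954).
\bibitem{Sh} T. Shcherbina, On the correlation function of the characteristic polynomials of the Hermitian Wigner ensemble, \emph{Comm. Math. Phys.} 308 (2011), arXiv:1006.2536.
\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
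\bibitem{Zh} I. G. Zhurbenko, Certain moments of random determinants, \emph{Theory Probab. Appl.} 13 (1968).
\end{thebibliography}

\end{document}
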